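# Kernelized Online Imbalanced Learning with Fixed Budgets: Optimal Regret for Full-History Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

The KOIL algorithm of Hu et al. (2015) compares each new instance with its $k$ nearest neighbors in the other class. Their Theorem 1 bounds the regret $R_T$ of an infinite-budget learner. It then states that, on the same losses, a learner storing $N$ instances per class has regret

$$R_T^{++}\le R_T+T\Big(4\gamma Ck\sqrt{(X^2-\xi_2^2)(X^2-\xi_1^2)}+2\gamma^2(X^2-\xi_2^2)\Big).\tag{$*$}$$

Here $C$ is the penalty parameter, $X^2$ bounds the kernel, and $\gamma$ bounds the absolute weights divided by the learning rate. The kernel value is at least $\xi_1^2$ between neighbors, and at least $\xi_2^2$ between a removed support vector and the one inheriting its weight. Nothing in $(*)$ makes the extra term decrease with $N$.

We replace that term, in expectation, by

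$$O\big(C^2k^2(X^2-\xi_1^2)(\ln T+T/N)\big).$$

This holds for every data set presented in random order, in any dimension, and against every infinite-budget online learner. The difficulty is that the learner cannot even evaluate its loss, because the true neighbors have usually been discarded.

We also prove that the resulting regret rate is optimal, and that the buffer policies of KOIL have regret $\Omega(T)$ on i.i.d. streams unless $N=\Omega(T/k)$. Some assumption on the order is unavoidable. In arbitrary order the same obstruction applies to every budgeted learner, and $(*)$ is false for the infinite-budget loss.

The section **Main Theoretical Results** contains the statements and proofs. The section **Compared Results** discusses earlier work and the ideas we borrow. The section **Pseudocodes** lists the algorithms.

# Main Theoretical Results

We begin with the notation and two stability lemmas. We then describe the new buffer policies, bound the effect of exchanging two instances, and prove the regret bounds (Theorem 1). The lower bounds come last (Theorems 2 and 3).

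## Assumptions and Notation

The stream is $Z=(\mathbf z_1,\dots,\mathbf z_T)$, where $\mathbf z_t=(\mathbf x_t,y_t)$ and $y_t=\pm1$. The kernel $\kappa$ has reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$. For instances with opposite labels, let $\varphi(\mathbf z,\mathbf z')=y(\phi(\mathbf x)-\phi(\mathbf x'))$.

Fix any measurable dissimilarity $\rho$. Among the indexes $i<t$ with $y_i=-y$, let $\mathcal N_t(\mathbf z)$ consist of the $k$ with smallest $\rho(\mathbf x,\mathbf x_i)$, or of all of them if there are fewer than $k$. Ties go to the earlier index. The infinite-budget loss of KOIL and its regret are

$$\hat{\mathcal L}_t(f)=\tfrac12\|f\|^2+C\sum_{i\in\mathcal N_t(\mathbf z_t)}\big[1-\langle f,\varphi(\mathbf z_t,\mathbf z_i)\rangle\big]_+,\qquad R_T=\sum_{t=1}^T\big(\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(f^*)\big),\tag{1}$$

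where $f^*$ minimizes $\sum_t\hat{\mathcal L}_t$ over $\mathcal H$. From now on, $R_T$ refers to the learner under discussion.

An *online learner* computes $f_t$ from $\mathbf z_1,\dots,\mathbf z_{t-1}$ and from coins independent of the stream. It has *budget $N$* if $f_t\in\operatorname{span}\{\phi(\mathbf x_i):i\in I_t\}$ for index sets chosen online, with $I_1=\emptyset$, $I_{t+1}\subseteq I_t\cup\{t\}$, and at most $N$ indexes per class. It is *stream oblivious* if the sets $I_t$ depend only on labels and coins. Reservoir sampling (RS), first-in-first-out (FIFO), and KOIL's compensated versions RS++ and FIFO++ are stream oblivious.

A stream is *exchangeable* if permuting it preserves its law. Examples are i.i.d. streams and arbitrary data sets in uniformly random order. It is *classwise exchangeable* if its labels form an arbitrary fixed sequence and permutations within each class preserve its law.

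We assume $\|\varphi(\mathbf z_i,\mathbf z_j)\|\le D$ almost surely whenever $y_i\ne y_j$, and write

$$G=CkD,\qquad H_T=\sum_{t\le T}1/t\le1+\ln T.$$

One can always take $D=2X$. In an exchangeable stream every pair is distributed as $(\mathbf z_2,\mathbf z_1)$, so the hypothesis of Hu et al. on neighbors allows $D^2=2X^2-2\xi_1^2$.

A *pair law* is a finitely supported probability measure on $\{v\in\mathcal H:\|v\|\le D\}$. Total variation distance is denoted by $\Delta$. With $h(s)=[1-s]_+-1$, define

$$L_\mu(f)=\tfrac12\|f\|^2+Ck\int h(\langle f,v\rangle)\,d\mu(v),\qquad f_\mu=\arg\min L_\mu.$$

The map $\mu\mapsto L_\mu$ is affine. Let

$$\nu_t(\mathbf z)=\frac1k\sum_{i\in\mathcal N_t(\mathbf z)}\delta_{\varphi(\mathbf z,\mathbf z_i)}+\Big(1-\frac{|\mathcal N_t(\mathbf z)|}{k}\Big)\delta_0,\qquad \nu_t=\nu_t(\mathbf z_t).$$

Since $\hat{\mathcal L}_t-L_{\nu_t}$ does not depend on $f$, we use $L_{\nu_t}$ in all comparisons.

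Finally, fix an integer $m\ge1$. Let $\Psi(\nu,\mu)=\mathbb E\,L_\nu(f_{\hat\mu})$, where $\hat\mu$ is the empirical measure of $m$ independent draws from $\mu$. This is affine in $\nu$.

## Proof of Lemma 1

We first bound the dependence of the minimizer on the pair law.

**Lemma 1.** *The function $f_\mu$ lies in the span of the support of $\mu$, and $\|f_\mu\|\le G$. For all pair laws,*

$$L_{\mu'}(f_\mu)\le\min L_{\mu'}+2G^2\Delta(\mu,\mu')^2,\tag{2}$$

$$|L_\nu(f_\mu)-L_{\nu'}(f_{\mu'})|\le2G^2\Delta(\nu,\nu')+4G^2\Delta(\mu,\mu').\tag{3}$$

*The right side of (3) also bounds $|\Psi(\nu,\mu)-\Psi(\nu',\mu')|$.*

*Proof.* The function $h$ is convex and 1-Lipschitz, and $h(0)=0$. Optimality gives $f_\mu=Ck\int\theta(v)v\,d\mu(v)$ with $\theta(v)\in[0,1]$, which proves the first sentence.

Put $\Delta=\Delta(\mu,\mu')$ and $r=\|f_\mu-f_{\mu'}\|$. Both objectives are 1-strongly convex, and their difference is $2G\Delta$-Lipschitz. Hence

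$$\tfrac12r^2\le L_{\mu'}(f_\mu)-L_{\mu'}(f_{\mu'})\le L_\mu(f_\mu)-L_\mu(f_{\mu'})+2G\Delta r\le-\tfrac12r^2+2G\Delta r.$$

Thus $r\le2G\Delta$, and maximizing the right side over $r$ gives (2). On the ball of radius $G$, the function $L_\nu$ is $2G$-Lipschitz and $|L_\nu-L_{\nu'}|\le2G^2\Delta(\nu,\nu')$. This gives (3).

For $\Psi$, couple each draw from $\mu$ maximally with a draw from $\mu'$. Then $\mathbb E\,\Delta(\hat\mu,\hat\mu')\le\Delta$, and (3) applies. □

## Proof of Lemma 2

Next we bound the cost of keeping only $m$ sampled pairs.

**Lemma 2.** *Every pair law satisfies*

$$\Psi(\mu,\mu)\le\min L_\mu+4G^2/m.\tag{4}$$

*For any pair laws $\mu_1,\dots,\mu_T$, with $\bar\mu_t=\frac1t\sum_{s\le t}\mu_s$ and $\bar\mu_0=\delta_0$,*

$$\sum_{t=1}^T\Psi(\mu_t,\bar\mu_{t-1})\le\min_f\sum_{t=1}^TL_{\mu_t}(f)+2G^2(H_T+T/m).\tag{5}$$

*Proof.* Let $\hat\mu'$ be $\hat\mu$ with its first draw $v_1$ resampled. Independence, (3) and symmetry give

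$$\Psi(\mu,\mu)=\mathbb EL_{\delta_{v_1}}(f_{\hat\mu'})\le\mathbb EL_{\delta_{v_1}}(f_{\hat\mu})+\frac{4G^2}m=\mathbb E\min L_{\hat\mu}+\frac{4G^2}m.$$

Since $\mathbb E\min L_{\hat\mu}\le\min L_\mu$, this proves (4).

For (5), start with $m$ zero vectors. At step $t$, replace each one independently with probability $1/t$ by a fresh draw from $\mu_t$. The vectors are then i.i.d. with law $\bar\mu_t$. Let $\hat\mu_t$ be their empirical measure, let $\Phi_t=\mathbb E\min L_{\hat\mu_t}$, and let $K\sim\mathrm{Bin}(m,1/t)$ count the replacements. By (2),

$$\Big(1-\frac1t\Big)\Phi_{t-1}+\frac1t\Psi(\mu_t,\bar\mu_{t-1})=\mathbb EL_{\hat\mu_t}(f_{\hat\mu_{t-1}})\le\Phi_t+\frac{2G^2\,\mathbb EK^2}{m^2}\le\Phi_t+2G^2\Big(\frac1{t^2}+\frac1{mt}\Big).$$

Multiply by $t$, sum, and use $\Phi_T\le\min L_{\bar\mu_T}$. □

**Note:** One could instead define the loss by the neighbors inside an RS or FIFO buffer. Those pair laws are observable and do not depend on the weights. The procedure in this proof then has expected regret at most $2G^2(H_T+T/m)$ on *every* stream, using $m$ more instances per class. The rest of the paper concerns the unobservable loss (1).

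## Proof of Lemma 3

We now describe the buffer policies and identify the law of what they store.

**Update Buffers.** We keep the first $m$ instances permanently and call them *anchors*. We then follow the nearest neighbors of the anchors through the whole stream.

A *tracker* for an anchor $\mathbf z_j$ has $k$ initially empty cells, one of which is marked uniformly at random. It is offered the instances in order and ignores those of class $y_j$. Any other instance $\mathbf z_i$ has key $(\rho(\mathbf x_j,\mathbf x_i),i)$, ordered lexicographically. The key enters the first empty cell. If there is none, it replaces the largest key, provided that it is smaller.

Only the instance whose key occupies the marked cell is retained. The tracker outputs $\varphi(\mathbf z_j,\mathbf z_i)$ for that instance, or $0$ if the marked cell is empty. Trackers are created at the end of trial $m$ and are first offered the stored instances $\mathbf z_1,\dots,\mathbf z_m$.

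The learner has $m$ *slots*, which are initially zero and use independent coins. It plays $f_{\hat\mu}$, where $\hat\mu$ is the empirical measure of the slots. Let $A^y=\{j\le m:y_j=y\}$, $m^y=|A^y|$ and $r_t=\min\{m,t-1\}$. Define

$$\lambda_t=\frac1{r_t}\sum_{j\le r_t}\nu_t(\mathbf z_j)\quad(t\ge2),\qquad
\mu_t=\begin{cases}\nu_t,&t\le m,\\ \frac1{m^{y_t}}\sum_{j\in A^{y_t}}\nu_t(\mathbf z_j),&t>m,\ m^{y_t}>0,\\ \delta_0,&\text{otherwise.}\end{cases}$$

There are two policies.

- **ANC.** Before trials $2,\dots,m$, the slots are drawn directly from $\lambda_t$. Afterwards, each slot equals the current output of its own tracker, whose anchor is uniform in $\{1,\dots,m\}$.
- **ANC-RS.** Each slot has one tracker for each nonempty $A^y$, with an anchor uniform in $A^y$. At the end of trial $t$, the slot is overwritten with probability $1/t$. For $t\le m$, the new value is drawn from $\nu_t$. For $t>m$, it is the output of the slot's tracker with anchor in $A^{y_t}$, or $0$ if there is none.

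**Lemma 3.** *Both policies have budget $3m$ and keep $O(mk)$ additional numbers. Given the stream, the slots before trial $t\ge2$ are i.i.d., with law $\lambda_t$ under ANC and $\bar\mu_{t-1}$ under ANC-RS.*

*Proof.* Besides the $m$ anchors, each slot needs at most one tracked instance per class and the non-anchor end of its own pair. This gives at most $3m$ instances per class. Lemma 1 puts $f_t$ in their span, and each tracker holds $k$ keys.

By induction, the cells before trial $t$ hold exactly the keys of $\mathcal N_t(\mathbf z_j)$. Their arrangement does not depend on the mark, so the output has law $\nu_t(\mathbf z_j)$. Averaging over the anchor proves the claim for ANC.

Under ANC-RS, the value offered to a slot at trial $s$ has law $\mu_s$. The slot's last overwrite time is uniform in $\{1,\dots,t-1\}$ and independent of these values. Under both policies, different slots use independent coins. □

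## Proof of Lemma 4

A single instance can be the nearest neighbor of the entire other class, so the policies are not uniformly stable. The following lemma gives stability on average.

**Lemma 4.** *Let $Z$ and $Z'$ agree outside a fixed index set $P$, and let primes denote quantities computed from $Z'$. For every $s$ and $\mathbf z$,*

$$\Delta(\nu_s(\mathbf z),\nu_s'(\mathbf z))\le\frac{|\mathcal N_s(\mathbf z)\cap P|+|\mathcal N'_s(\mathbf z)\cap P|}{k}.\tag{6}$$

*If $Z$ and $Z'$ have the same law and $a\notin P$, then*

$$\mathbb E\,\Delta(\nu_s(\mathbf z_a),\nu'_s(\mathbf z_a))\le\frac2k\sum_{i\in P}\Pr[i\in\mathcal N_s(\mathbf z_a)].\tag{7}$$

*Proof.* List the eligible indexes outside $P$ in order of their keys, and append $k$ dummy entries representing the zero vector. This list is the same for both streams. Let $p$ and $p'$ be the two cardinalities in (6). Both measures assign mass $1/k$ to each of the first $k-\max\{p,p'\}$ entries, which proves (6). For $\mathbf z=\mathbf z_a=\mathbf z_a'$, equality in law gives $\mathbb Ep=\mathbb Ep'$, which proves (7). □

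We always combine this lemma with

$$\sum_i\Pr[i\in\mathcal N_s(\mathbf z_a)]\le k.\tag{8}$$

## Proof of Theorem 1

We write $R_T(u)$ for the regret of another learner $u=(u_t)$ on the same losses.

**Theorem 1.** *Let $N\ge3$ and $m=\lfloor N/3\rfloor$, so that both policies have budget $N$.*

*(a) Let the stream be exchangeable, and let $u$ be any online learner, with no limit on its memory. For $2\le t\le T$, ANC satisfies*

$$\mathbb E\hat{\mathcal L}_t(f_t)\le\mathbb E\hat{\mathcal L}_t(u_t)+G^2\Big(\frac{28}{\min\{m,t-1\}}+\frac4{T-t+1}\Big).\tag{9}$$

*Consequently,*

$$\mathbb ER_T\le\mathbb ER_T(u)+G^2\Big(32H_T+\frac{28T}m\Big)\quad\text{and}\quad\mathbb ER_T\le G^2\Big(34H_T+\frac{28T}m\Big).\tag{10}$$

*(b) Let the stream be classwise exchangeable, with $T^y$ instances of class $y$. Then ANC-RS satisfies*

$$\mathbb ER_T\le G^2\Big(2H_T+16+\frac{2T}m+16\sum_{y=\pm1}\frac{T^y}{\max\{1,m^y\}}\Big).\tag{11}$$

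*Proof.* (a) Fix $t\ge2$, and put $r=r_t$ and $n=T-t+1$. Define

$$\pi_t=\frac1n\sum_{s=t}^T\nu_t(\mathbf z_s).$$

Permuting $\mathbf z_t,\dots,\mathbf z_T$ changes neither $u_t$ nor $\pi_t$. Exchangeability therefore gives

$$\mathbb EL_{\nu_t}(u_t)=\mathbb EL_{\pi_t}(u_t)\ge\mathbb EL_{\pi_t}(f_{\pi_t})=\mathbb EL_{\nu_t}(f_{\pi_t}).\tag{12}$$

Choose $j$ uniformly from $\{1,\dots,r\}$, independently of $Z$, and obtain $Z'$ by exchanging $\mathbf z_j$ and $\mathbf z_t$. For each value of $j$, the streams have the same law. We claim that, with expectations also over $j$,

$$\mathbb E\Delta(\nu'_t,\nu_t(\mathbf z_j))\le\frac1r,\qquad\mathbb E\Delta(\lambda_t',\lambda_t)\le\frac3r,\qquad\mathbb E\Delta(\pi'_t,\pi_t)\le\frac1n+\frac2r.\tag{13}$$

Apply Lemma 4 with $P=\{j,t\}$, noting that $t$ belongs to no set $\mathcal N_t(\cdot)$. We have $\mathbf z'_t=\mathbf z_j$ and $j\notin\mathcal N_t(\mathbf z_j)$. For fixed $j$, (6) thus bounds the expectation of the first distance by

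$$\tfrac1k\Pr[j\in\mathcal N_t'(\mathbf z'_t)]=\tfrac1k\Pr[j\in\mathcal N_t(\mathbf z_t)].$$

By (8), its average over $j$ is at most $1/r$. In $\lambda_t$, the component indexed by $j$ has weight $1/r$. In $\pi_t$, the component indexed by $t$ has weight $1/n$. In either mixture, the remaining components contribute at most $2/r$ by (7) and (8). This proves (13).

Lemma 3, equality in law, Lemma 1 and (13) now give

$$\mathbb EL_{\nu_t}(f_t)=\mathbb E\Psi(\nu_t',\lambda_t')\le\mathbb E\Psi(\nu_t(\mathbf z_j),\lambda_t)+\frac{14G^2}r=\mathbb E\Psi(\lambda_t,\lambda_t)+\frac{14G^2}r.$$

By (4), this is at most $\mathbb E\min L_{\lambda_t}+18G^2/r$. In the same way,

$$\mathbb EL_{\nu_t}(f_{\pi_t})=\mathbb EL_{\nu_t'}(f_{\pi_t'})\ge\mathbb EL_{\lambda_t}(f_{\pi_t})-G^2\Big(\frac{10}r+\frac4n\Big)\ge\mathbb E\min L_{\lambda_t}-G^2\Big(\frac{10}r+\frac4n\Big).$$

These two estimates and (12) prove (9). At the first trial, $f_1=0$ is optimal. Summing and using $\sum_{t\ge2}1/r_t\le H_T+T/m$ gives the first bound in (10).

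For the second, take $u_t=f_{\bar\nu_{t-1}}$, where $\bar\nu_t=\frac1t\sum_{s\le t}\nu_s$ and $\bar\nu_0=\delta_0$. Since $\Delta(\bar\nu_{t-1},\bar\nu_t)\le1/t$, (2) gives

$$L_{\nu_t}(u_t)\le t\min L_{\bar\nu_t}-(t-1)\min L_{\bar\nu_{t-1}}+2G^2/t.$$

Hence $R_T(u)\le2G^2H_T$.

(b) Note that $f^*=f_{\bar\nu_T}$. Define

$$\epsilon_t=\mathbb E[\Psi(\nu_t,\bar\mu_{t-1})-\Psi(\mu_t,\bar\mu_{t-1})],\qquad\epsilon_t^*=\mathbb E[L_{\mu_t}(f^*)-L_{\nu_t}(f^*)].$$

Applying Lemma 3 and (5) to each realization of the stream gives

$$\mathbb ER_T\le2G^2(H_T+T/m)+\sum_t(\epsilon_t+\epsilon_t^*).\tag{14}$$

Both errors vanish for $t\le m$. If $m^{y_t}=0$, each is at most $2G^2$ by Lemma 1.

Otherwise put $y=y_t$, choose $j$ uniformly from $A^y$, and exchange $\mathbf z_j$ with $\mathbf z_t$. This preserves the law and leaves class $-y$ untouched. Hence $\nu_t'=\nu_t(\mathbf z_j)$, whose average over $j$ is $\mu_t$. Lemma 1 gives

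$$\epsilon_t\le4G^2\,\mathbb E\Delta(\bar\mu_{t-1},\bar\mu'_{t-1}),\qquad\epsilon_t^*\le4G^2\,\mathbb E\Delta(\bar\nu_T,\bar\nu_T').$$

To bound $\mathbb E\Delta(\mu_s,\mu_s')$ for $s<t$, we distinguish two cases.

Case I: $y_s=y$. If $s\le m$, then $\mu_s$ changes only when $j=s$. If $s>m$, only one of its $m^y$ components changes. The expected distance is at most $1/m^y$.

Case II: $y_s=-y$. Then $\mu_s$ is either $\delta_0$ or a mixture of laws $\nu_s(\mathbf z_a)$ with $a\notin\{j,t\}$. Index $t$ is not eligible at trial $s$, so (7) and (8) bound the expected distance by $2/m^y$.

It follows that $\epsilon_t\le8G^2/m^y$. In $\bar\nu_T$, the components indexed by $j$ and $t$ have total weight $2/T$. Applying (7) and (8) to the others gives

$$\mathbb E\Delta(\bar\nu_T,\bar\nu_T')\le\frac2T+\frac2{m^y}+\frac2{Tk}\sum_s\Pr[t\in\mathcal N_s(\mathbf z_s)].$$

Summed over $t$, the first term contributes at most $2$, and by (8) so does the last. Substituting into (14) proves (11). □

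**Remarks.** Taking $u$ to be infinite-budget KOIL in (10) gives the announced replacement for $(*)$. It involves neither $\gamma$ nor $\xi_2$, and neither policy needs to know $T$.

Part (b) allows the class ratio to drift. It gives the same rate whenever each class's share of the anchors is at least a constant times its share of the stream. Part (a) has no dependence on the imbalance.

After trial $m$, each trial takes $O(m)$ evaluations of $\rho$. When a slot changes, the learner also solves a quadratic program with $O(m)$ variables.

## Proof of Lemma 5

All our lower bounds use streams whose mean gradient eventually stops changing. Let $g_t=C\sum_{i\in\mathcal N_t(\mathbf z_t)}\varphi(\mathbf z_t,\mathbf z_i)$, so that $\|g_t\|\le G$. Streams are continued past $T$ when needed to define a stopping time.

**Lemma 5.** *Suppose $GD\le1$. Let $(\mathcal F_t)$ be a filtration in which $\mathcal F_t$ determines the learner's coins and $\mathbf z_1,\dots,\mathbf z_t$. Let $\tau$ be a stopping time. Let $f^\circ$ be a random element with $\|f^\circ\|\le G$ such that $\mathbb E[g_t\mid\mathcal F_{t-1}]=f^\circ$ on $\{\tau<t\}$ for every $t$. Then*

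$$\mathbb ER_T\ge\frac12\sum_{t=1}^TE_t-\frac52G^2\,\mathbb E\tau,\qquad\text{where }E_t=\mathbb E\min\{\|f_t-f^\circ\|^2,G^2\}.$$

*Proof.* We have $h(s)\ge-s$, with equality for $s\le1$, and $\langle f^\circ,v\rangle\le GD\le1$. Thus

$$L_{\nu_t}(f_t)-L_{\nu_t}(f^\circ)\ge\tfrac12\|f_t-g_t\|^2-\tfrac12\|f^\circ-g_t\|^2.$$

On $\{\tau<t\}$, the right side has conditional mean $\frac12\|f_t-f^\circ\|^2$. On $\{\tau\ge t\}$, it is at least $-2G^2$, and hence at least $\frac12\min\{\|f_t-f^\circ\|^2,G^2\}-\frac52G^2$. Sum over $t$ and use the optimality of $f^*$. □

## Proof of Theorem 2

The following bounds allow the learner unlimited side information. Only its support vectors are restricted.

**Theorem 2.** *Let $CkD^2\le1$. Use the linear kernel and Euclidean distance on $\mathbb R^{4N}$, and consider any learner with budget $N$.*

*(a) There is an i.i.d. stream on which*

$$\mathbb ER_T\ge G^2\Big(\max\Big\{\frac T{72N},\frac{\ln T-1}{108}\Big\}-15k\Big).$$

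*(b) If the learner is stream oblivious, there is an i.i.d. stream, supported on three points, on which $\mathbb ER_T\ge G^2(T/64-20kN)$.*

*(c) There is a deterministic stream on which $\mathbb ER_T\ge G^2(T/16-5kN)$.*

*Proof.* Let $e_i$ be the standard basis vectors. In each construction, instances with opposite labels are within distance $D$, and we apply Lemma 5.

(a) Each instance is $(0,+1)$, $(0,-1)$ or $(-Dw_t,-1)$, with probability $1/3$ each. The vectors $w_t$ are i.i.d. with $\|w_t\|\le1$. Let $\tau$ be the first time at which the first two types have each appeared $k$ times, so $\mathbb E\tau\le6k$. Afterwards $g_t=0$ for these two types and $g_t=Gw_t$ for the third. Thus $f^\circ=G\,\mathbb Ew_t/3$.

First let $w_t$ be uniform on $e_1,\dots,e_{2N}$. The first $2N$ coordinates of $f^\circ$ equal $G/(6N)$, and at least $N$ of these coordinates vanish in $f_t$. Hence $E_t\ge G^2/(36N)$.

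Next let $w_t=B_te_1$, where the $B_t$ are Bernoulli$(\theta)$. Draw $\theta$ uniformly from $[0,1]$ and include it in $\mathcal F_0$, so $f^\circ=G\theta e_1/3$. Clipping $3\langle f_t,e_1\rangle/G$ to $[0,1]$ gives an estimator $\hat\theta$ with $E_t\ge G^2\,\mathbb E(\hat\theta-\theta)^2/9$. Even given all of $B_1,\dots,B_{t-1}$, the expected posterior variance of $\theta$ is $1/(6(t+1))$. Hence $\sum_tE_t\ge G^2(\ln T-1)/54$. Some fixed $\theta$ gives at least the average regret.

(b) Labels are uniform, and positives lie at $0$. A negative lies at $-\frac D2e_2$ with probability $1/(2N)$, in which case we call it close. Otherwise it lies at $-De_1$.

Let $\tau$ be the first time at which $k$ positives and $k$ close negatives have appeared. Then $\mathbb E\tau\le2k+4kN\le8kN$. Afterwards $g_t=\frac G2e_2$ for positives and close negatives, and $g_t=Ge_1$ otherwise. So $\langle f^\circ,e_2\rangle\ge G/4$.

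By obliviousness, $I_t$ contains a close negative with probability at most $1/2$. If it contains none, then $\langle f_t,e_2\rangle=0$. Thus $E_t\ge G^2/32$.

(c) Present $k$ copies of each negative $\frac D2(e_i+e_{2N+i})$, for $i\le2N$. Then repeat the positive $\frac D2e_J$, where $J$ is uniform in $\{1,\dots,2N\}$ and is included in $\mathcal F_0$. Here $\tau=2kN$ and $f^\circ=-\frac G2e_{2N+J}$.

The sets $I_t$ with $t\le\tau+1$ are independent of $J$, and no negative enters later. At every trial, coordinate $2N+J$ of $f_t$ therefore vanishes with probability at least $1/2$. Thus $E_t\ge G^2/8$. Finally, fix a value of $J$ that gives at least the average regret. □

**Remarks.** Suppose $CkD^2\le1$ and $T$ is large in terms of $k$ alone. Theorems 1(a) and 2(a) show that the minimax regret over kernels and exchangeable streams is $\Theta(G^2(\ln T+T/N))$ for all $N\ge3$, with absolute constants. By (b), the worst-case long-run regret per trial of RS++ and FIFO++ does not decrease to zero as $N$ grows.

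Lemma 5 also refutes $(*)$ when both regrets use the loss (1). Take $\kappa(x,x')=e^{-(x-x')^2/2}$ on the line, $k=C=D=1$, $N\ge2$, and learning rate $\eta=T^{-1/2}$. Present a negative at $b(1-\delta)$, where $b=\pm1$ and $0<\delta\le1/2$. Follow it with $N$ negatives alternating between $\pm1$, and then with positives at $0$.

FIFO++ drops the first negative while all weights are zero, so its output does not depend on $b$. The two values of $f^\circ=\phi(0)-\phi(b(1-\delta))$ are more than $0.8$ apart. For uniform $b$ this gives $E_t\ge0.08$. For one of the signs, therefore, $R_T^{++}\ge0.04T-2.5(N+1)$.

On the other hand, infinite-budget gradient descent has regret $O(\sqrt T)$, uniformly in $\delta$. Each FIFO++ step multiplies the total absolute weight by $1-\eta$ and adds at most $2\eta$, so $\gamma=2/\eta$ is admissible. Every transfer of weight is over a distance of at most $\delta$, so $\xi_2^2=e^{-\delta^2/2}$ is admissible. Fix a large $T$ and let $\delta\to0$. The extra term in $(*)$ tends to zero, a contradiction. The gap in the original argument is its Eq. (34), which treats the two learners as using the same loss gradients.

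## Proof of Theorem 3

Theorem 2 uses a dimension that grows with the budget. If memory is counted in bits, the obstructions already appear for the Gaussian kernel in the plane. A learner *has $M$ bits* if the state it carries between trials takes at most $2^M$ values. Its output may be any element of $\mathcal H$ determined by this state, the time and its coins.

**Theorem 3.** *Let $\kappa(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}$ on $\mathbb R^2$, with Euclidean neighbors, $k=D=1$ and $C\le1$. There are absolute constants $c,c'>0$ such that every learner with $M\ge1$ bits has*

*(a) $\mathbb ER_T\ge G^2(cT/M-c'M\ln(2M))$ on some i.i.d. stream, and*

*(b) $\mathbb ER_T\ge G^2(cT-c'M)$ on some deterministic stream.*

*Proof.* The random streams below do not depend on the learner, so we may fix its coins. Let $V$ be a random vector in $\{0,1\}^n$, and let $\sigma$ take at most $2^M$ values. Write $\operatorname{Ent}$ for entropy in bits. A Bernoulli$(p)$ variable has entropy at most $2\sqrt{p(1-p)}$. Subadditivity and the Cauchy–Schwarz inequality therefore give

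$$\operatorname{Ent}(V)-M\le\sum_i\operatorname{Ent}(V_i\mid\sigma)\le2\Big(n\sum_i\mathbb E\operatorname{Var}(V_i\mid\sigma)\Big)^{1/2}.\tag{15}$$

We use $n$ sites $s_i=i/(2n)$. Positives lie at $(s_i,0)$ and negatives at $(s_i,\pm1)$. Then $\|\varphi\|^2\le2-2e^{-5/8}<1$ for all opposite pairs. The vector $\psi=\frac12(\phi(0,-1)-\phi(0,1))$ has norm at most $1$, and for $b=\pm1$,

$$\langle\psi,\phi(s_i,0)-\phi(s_i,b)\rangle=b\,\omega_i,\qquad\omega_i=\tfrac12e^{-s_i^2/2}(1-e^{-2})\in[\tfrac13,\tfrac12].$$

In both constructions $|\langle\psi,f^\circ\rangle|\le G/2$. Clipping $\langle\psi,f_t\rangle$ to this range shows that $E_t$ is at least the expected conditional variance of $\langle\psi,f^\circ\rangle$, given any information that determines $f_t$.

(a) Take $n=10M$. At each trial, draw the site, the label and the sign uniformly and independently. Let $\tau$ be the first time at which every site has received both labels, so $\mathbb E\tau=2nH_{2n}$.

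Let $b_i$ be the sign of the first negative at site $i$. By the tie rule, this negative is the neighbor of all later positives at that site. After $\tau$, negative arrivals contribute mean zero in direction $\psi$. Lemma 5 thus applies with

$$\langle\psi,f^\circ\rangle=\frac{GS}{2n},\qquad S=\sum_i\omega_ib_i.$$

Let $\sigma$ be the state after trial $n/2$, and let $V_i$ indicate that site $i$ has received no negative by then. The number $Q$ of zeros in $V$ satisfies $Q\le n/2$ and $\mathbb EQ\ge n(1-e^{-1/4})\ge n/5$. Given $Q$, their positions are uniform, so

$$\operatorname{Ent}(V)\ge\mathbb E\log_2\tbinom nQ\ge\mathbb EQ\ge n/5.$$

By (15), $\sum_i\mathbb E\operatorname{Var}(V_i\mid\sigma)\ge n/400$.

Let $W$ be the stream after trial $n/2$, and let $b_i'$ be the sign of its first negative at site $i$. Then $S=S_0+\sum_i\omega_iV_ib_i'$, where $S_0$ depends only on the first $n/2$ trials. The stream $W$ is independent of $(\sigma,V,S_0)$, and the $b_i'$ are independent uniform signs. All covariance terms therefore average to zero, and

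$$\mathbb E\operatorname{Var}(S\mid\sigma,W)=\mathbb E\operatorname{Var}(S_0\mid\sigma)+\sum_i\omega_i^2\,\mathbb E\operatorname{Var}(V_i\mid\sigma)\ge\frac n{3600}.$$

For $t>n/2$, the pair $(\sigma,W)$ determines $f_t$. Hence $E_t\ge G^2/(14400n)$, and Lemma 5 proves (a).

(b) Take $n=2M$. Present the negatives $(s_i,b_i)$ with independent uniform signs, and let $\sigma$ be the resulting state. Then repeat the positive $(s_J,0)$, where $J$ is independent, uniform and included in $\mathcal F_0$. Here $\tau=n$ and $\langle\psi,f^\circ\rangle=G\omega_Jb_J$.

Applying (15) to $V_i=(1+b_i)/2$ gives $\mathbb E\operatorname{Var}(b_J\mid\sigma,J)\ge1/4$. So $E_t\ge G^2/36$ for $t>n$. Apply Lemma 5 and fix a realization of the stream with at least the average regret. □

# Compared Results

Apart from $(*)$, we know of no earlier fixed-budget regret bound for the loss (1). The closest results are the following.

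- **KOIL.** The loss is due to Hu et al. (2015). The journal version (Hu et al. 2018) gives regret of order $\sqrt T$. By Theorem 2, that order is unattainable in the worst case for (1) with a fixed budget.
- **Unlimited memory.** Logarithmic regret for strongly convex losses, and its optimality, are classical (Hazan, Agarwal, and Kale 2007; Abernethy et al. 2008). Our $\ln T$ terms reflect these facts. Luo, Cheng, and Zhang (2025) obtain $O(\ln T)$ for a different kernelized AUC surrogate with an infinite buffer.
- **All-pairs losses.** For the average over all earlier instances, Kar et al. (2013) obtain regret $\tilde O(T/\sqrt N)$, and excess risk $\tilde O(1/N)$ under strong convexity. They analyze stream-oblivious buffers and leave stream-aware ones for future work. Theorem 2(b) shows that the localized loss requires stream-aware buffers.
- **Pointwise losses.** Budget lower bounds appear in Dekel, Shalev-Shwartz, and Singer (2008) and Li and Liao (2022). In that setting the learner observes its loss. The orthogonal instances in Theorem 2(a) follow this line of work.

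Several of our tools are borrowed.

- **Stability.** Lemma 1 and (4) are standard stability arguments (Bousquet and Elisseeff 2002). Leave-one-out analysis of neighbor rules goes back to Rogers and Wagner (1978). Sherman, Koren, and Mansour (2021) use exchanges of instances to bound random-order regret.
- **Sampling.** Overwriting slots independently with probability $1/t$ is the RS-x rule of Kar et al. (2013). Sampling items and exploring their neighborhoods along a random-order stream is a known streaming technique (Peng and Sohler 2018; Czumaj et al. 2022).
- **Communication.** Theorem 3 adapts the one-way arguments for indexing (Kremer, Nisan, and Ron 1999) and for counting distinct elements on random data (Woodruff 2009).

# Pseudocodes

Algorithm 1 is the learner. Algorithm 2 is its component **UpdateTracker**.

**Algorithm 1** Anchored learning with fixed budgets

**Input:** $C$, $k$, $N$, and a policy. Set $m=\lfloor N/3\rfloor$ and $v_1=\dots=v_m=0$. For $t=1,2,\dots$:

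1. Play the minimizer $f_t$ of $\frac12\|f\|^2+\frac{Ck}m\sum_{l=1}^m[1-\langle f,v_l\rangle]_+$.
2. Receive $\mathbf z_t$. If $t\le m$, store it as an anchor.
3. If $t=m$, create the policy's trackers with independent anchors and marks, and offer them $\mathbf z_1,\dots,\mathbf z_m$.
4. If $t>m$, offer $\mathbf z_t$ to every tracker.
5. Update each slot $v_l$ independently.
   - ANC: if $t<m$, draw $v_l$ from $\lambda_{t+1}$. Otherwise copy its tracker's output.
   - ANC-RS: keep $v_l$ with probability $1-1/t$. Otherwise, if $t\le m$, draw it from $\nu_t$; if $t>m$, copy the output of its tracker with anchor in $A^{y_t}$, or $0$ if there is none.
6. Discard every non-anchor instance that no slot or tracker uses.

**Algorithm 2** UpdateTracker

**Input:** a tracker with anchor $\mathbf z_j$, and an offered instance $\mathbf z_i$.

1. If $y_i=y_j$, return.
2. Select the first empty cell, or the cell with the largest key if none is empty.
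3. If this cell holds a key smaller than $(\rho(\mathbf x_j,\mathbf x_i),i)$, return.
4. Write the new key into the cell. If the cell is marked, retain $\mathbf z_i$ in place of the previously retained instance.
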